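# Estimating Consider-then-Choose Models with Many Classes from Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider-then-choose (CTC) models are calibrated as mixtures of $K$ latent classes, each with its own ranking and independent consideration probabilities. The standard procedure has no guarantee on accuracy or running time. We show that short customer histories make provable estimation possible even when $K$ is large.

We assume that each customer stays in one class, and that her visits, including those without a purchase, are independent and identically distributed given the class. Offer sets may follow any distribution, which may differ across classes. Their records may contain independent product-level errors at unknown rates. With $n$ products and $O(\varepsilon^{-16}\log^3(nK/\varepsilon))$ transactions per customer, our algorithm returns a short list of forecasters. For every class of weight at least $\varepsilon/K$, one of them has average total variation error at most $\varepsilon$ on the offer sets of that class. The running time is
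$$(n/\varepsilon)^{O(1)}\,K^{O(\log\log K+\log(1/\varepsilon))}.$$
No separation or identification condition is needed, and logit classes are also allowed. Under a standard hardness assumption on noisy parities, one transaction per customer does not suffice for any running time of the form $f(K,\varepsilon)\,n^{O(1)}$.

**Key words:** choice-based demand, consideration sets, latent class models, panel data, noisy offer sets, computational complexity.

## 1. Introduction

Demand models used in retailing and revenue management must allow for two kinds of heterogeneity: customers rank products differently, and they consider different products. Neither is recorded in transaction data. Even the offer set may be recorded incorrectly.

Jagabathula, Mitrofanov and Vulcano (2024) study a general class of consider-then-choose (CTC) models for this setting. They show that it has the same scope as the random utility class, and that each of its members is a finite mixture of independent consideration set (ICS) models. They fit such mixtures by expectation-maximization (EM), with a mixed integer nonlinear program in the maximization step. On household panel data, they use the fitted classes to predict the purchases of individual customers.

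This leaves a basic question open. The generality of CTC models comes from using many classes, yet nothing guarantees that EM finds a good mixture. Can a CTC model with many classes be estimated efficiently from whatever offer sets the customers happened to face?

We give a positive answer for panel data, with a running time that is polynomial in the number of products and, at fixed accuracy, almost polynomial in the number of classes. The panels have polylogarithmic length. For large $n$ they are far too short to estimate a customer's preferences from her own record.

### 1.1. Summary of results

- **Estimation with many classes.** Theorem 1 learns all classes of non-negligible weight in a mixture of ICS and multinomial logit (MNL) models. The exponent of $n$ is an absolute constant. At fixed accuracy, the running time is polynomial in $n$ for up to $n^{O(1/\log\log n)}$ classes. The theorem also covers classes with arbitrary independent utilities, in which case the exponent of $n$ depends on the accuracy but still not on $K$.

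- **Individual and aggregate predictions.** The output predicts a new customer's choices from logarithmically many of her transactions. If all classes face the same distribution of offer sets, it also predicts aggregate demand (Corollary 1).

- **The role of panel data.** Under a noisy parity assumption, the exponent of $n$ cannot be an absolute constant with one transaction per customer. This holds even when all classes share a known ranking (Proposition 1).

- **Methodology.** The error of any forecaster on an ICS class can be detected by comparing the purchase with three simulated purchases (Proposition 2). In addition, the components of a mixture of $K$ arbitrary discrete distributions can be listed, at fixed accuracy, from $O(\log K)$ draws per source (Proposition 3).

Section 2 reviews related work. Section 3 presents the model and the guarantees, and Section 4 the estimation method. Section 5 concludes. Proofs are in the appendix.

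## 2. Literature review

The ICS model is due to Manzini and Mariotti (2014), and Gallego and Li (2017) brought it to operations. Mixtures of ICS models include the rank-based model of Farias et al. (2013).

Most guarantees for latent class choice models concern the logit case. Oh and Shah (2014) use pairwise comparisons under rank and incoherence conditions. Chierichetti et al. (2018) and Tang (2020) treat two classes, with offer sets chosen by the analyst. Kallus and Udell (2016) use panels with random offer sets, and their data requirement per customer grows with the rank of the model. We know of no earlier guarantee for arbitrary observed offer sets that is almost polynomial in $K$ and uses polylogarithmic panels.

Proposition 3 belongs to the literature on mixtures of discrete distributions. Rabani et al. (2014) and Li et al. (2015) allow arbitrary components, but use a number of draws per source that is at least linear in $K$. Spectral methods such as that of Hsu et al. (2012) require a well-conditioned model.

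The closest technique is the iterated projection of moment tensors, which Liu and Li (2022) introduced for separated mixtures and Diakonikolas and Kane (2024) extended. We combine it with the binary tree format of Grasedyck (2010). To control errors in $\ell_1$, we rebuild a well-conditioned basis at each level, in the spirit of Dasgupta et al. (2009). For this we use the barycentric spanners of Awerbuch and Kleinberg (2008). Liu and Moitra (2025) use spanners to learn low-rank sequence models from conditional queries, which are unavailable here.

Finally, improving a forecaster by means of a test that it fails is the principle behind multicalibration and outcome indistinguishability (Hébert-Johnson et al. 2018, Dwork et al. 2021, Farina and Perdomo 2026). We show that, for a single class, passing a small family of tests forces accuracy in total variation.

## 3. Model specification and technical results

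### 3.1. Model description

The products are $N=\{1,\dots,n\}$, the no-purchase option is $0$, and $N^+=N\cup\{0\}$. For a recorded offer set $S\subseteq N$, let $x_j=\mathbf 1[j\in S]$ and $x_0=1$.

There are at most $K$ classes. Class $h$ has a weight $\gamma_h$, an arbitrary distribution $D_h$ over recorded offer sets, and choice probabilities $P^h(S)$ on $N^+$. A customer draws her class once. Her transactions $(S,J)$ are then independent, with $S\sim D_h$ and $J\sim P^h(S)$. The firm sees which transactions belong to the same customer, but not her class.

We consider three kinds of classes.

- An **ICS class** has a ranking $\succ$ of $N^+$ and propensities $\theta_j(0),\theta_j(1)\in[0,1]$, with $\theta_0\equiv1$. Its choice probabilities are
$$P_j(S)=\theta_j(x_j)\prod_{i\succ j}\bigl(1-\theta_i(x_i)\bigr).$$
Here $\theta_j(x_j)$ is the probability that $j$ is both available and considered, given its record. The formula therefore allows independent record errors in both directions. With exact records, $\theta_j(0)=0$ for $j\in N$.

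- An **MNL class** has $P_j(S)=v_jx_j/\sum_i v_ix_i$, with $v_j\ge0$ and $v_0>0$.

- In an **independent-utility class**, the customer picks the alternative of highest utility, with ties broken in a fixed order. Utilities are independent, and the law of the $j$th depends only on $(j,x_j)$. Product utilities may equal $-\infty$. This kind includes the first two, as well as logit with independent consideration or record errors.

A *forecaster* $\rho$ maps each $S$ to a distribution $\rho(S)$ on $N^+$. Its error on class $h$ is
$$\operatorname{err}_h(\rho)=\mathbb E_{S\sim D_h}\operatorname{TV}\bigl(P^h(S),\rho(S)\bigr),$$
where TV is half the $\ell_1$ distance. Throughout, $n,K\ge2$ and $0<\varepsilon\le1/4$. The algorithm knows $n$, $K$ and $\varepsilon$. Arithmetic operations have unit cost.

### 3.2. Estimation guarantees

**Theorem 1.** *There is an algorithm that uses $O(\varepsilon^{-16}\log^3(nK/\varepsilon))$ transactions per customer and returns a list $\mathcal L$ of $(K\varepsilon^{-1}\log n)^{O(1)}$ forecasters. With probability at least $0.9$,*
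$$\min_{\rho\in\mathcal L}\operatorname{err}_h(\rho)\le\varepsilon\quad\text{for every class with }\gamma_h\ge\varepsilon/K .$$
*The running time, the number of customers and the time to evaluate a forecaster are at most*
$$(n/\varepsilon)^{c}\,K^{O(\log\log K+\log(1/\varepsilon))},$$
*where:*

*(a) $c$ is an absolute constant if every class is ICS or MNL;*

*(b) $c=O(\varepsilon^{-16})$ if every class is an independent-utility class.*

The classes may be arbitrarily close to one another, and their parameters need not be identified.

**Corollary 1.** *Suppose that the list in Theorem 1 has the stated accuracy.*

*(a) From $O(\varepsilon^{-2}\log(K\varepsilon^{-1}\log n))$ transactions of a new customer, one can select a forecaster whose expected error on her class is at most $6\varepsilon$. The expectation includes the draw of her class.*

*(b) If all $D_h$ equal $D$, the average $\bar\rho$ of the forecasters selected for $\lceil K/\varepsilon^2\rceil$ new customers satisfies $\mathbb E\operatorname{TV}(\bar\rho(S),\sum_h\gamma_hP^h(S))\le7\varepsilon$ for $S\sim D$.*

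### 3.3. Why panels are needed

In the *noisy $k$-parity problem*, signs $\sigma_{r,i}\in\{\pm1\}$ are drawn uniformly for $r\le k$ and $i\le\nu$. An example consists of a uniform tuple $(i_1,\dots,i_k)$ and the sign $\prod_r\sigma_{r,i_r}$, flipped with probability $1/4$.

We use a weak form of the usual hardness assumption (Alekhnovich 2003; see Feldman et al. 2018 for supporting lower bounds). It states that for every $c$ there is a $k$ such that no algorithm running in time $O(\nu^c)$ predicts the unflipped sign of a fresh tuple with probability $0.6$.

**Proposition 1.** *(a) Under this assumption, no algorithm that sees one transaction per customer and runs in time $f(K,\varepsilon)n^{O(1)}$ predicts aggregate demand to average total variation error $\varepsilon$ with probability $2/3$. This holds even for ICS classes with a common known ranking and a common offer set distribution.*

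*(b) For $K=2^k$ and $n=2k$, there is a known ICS mixture in which any forecaster selected from $t$ transactions of a customer has expected error at least $(1-t/k)/2$ on her class.*

By part (a), the running time in Theorem 1(a) relies on the panel structure. By part (b), the logarithmic dependence on $K$ in Corollary 1(a) is necessary.

## 4. Estimation methodology

The algorithm maintains a list of forecasters. In each round it finds corrections to them, one for each class that they still predict poorly. It then lets fresh customers select the corrections to keep. Set
$$\kappa=\varepsilon^4/2^{15},\qquad \Delta=\kappa^2/32,\qquad G=\lceil64(n+1)/\kappa^2\rceil .$$
A *grid forecaster* is one whose probabilities are all positive multiples of $1/G$.

### 4.1. Detecting the error of a forecaster

Fix a grid forecaster $\rho$. The *label* of alternative $j$ at $S$ is $(j,x_j,\rho_j(S))$. Given a transaction $(S,J)$, draw $I_0,\dots,I_d$ independently from $\rho(S)$. The resulting *word* is the list of labels of $(J,I_0,\dots,I_d)$. We take $d=2$ in case (a) of Theorem 1, and $d=\lceil(36/\varepsilon^2)^8\rceil$ in case (b).

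There are at most $(2(n+1)G)^{d+2}$ words, however large the offer sets are. Let $p_h$ be the law of the word in class $h$, and let $\tau$ swap the first two labels. A *test* is a function $A$ from words to $[-1,1]$ with $A(\tau w)=-A(w)$.

If $\rho$ is correct for class $h$, every test has mean zero under $p_h$. The next result is a quantitative converse.

**Proposition 2.** *If $\operatorname{err}_h(\rho)>\varepsilon$, then some test satisfies $\mathbb E_{p_h}A\ge\kappa$.*

### 4.2. Separating the classes

To find such a test, it suffices to approximate $p_h$. The words of one customer are independent draws from $p_h$, but $h$ is hidden and there are far fewer draws than words.

**Proposition 3.** *Let $p_1,\dots,p_K$ be arbitrary distributions on an alphabet of size $W$, with weights $\gamma_h$. Let $\alpha,\beta,\gamma\in(0,1/2)$, and let $m$ be the least power of two with $m\ge32\alpha^{-2}\log(1/\gamma)$. From independent samples of $\sum_h\gamma_hp_h^{\otimes2m}$, one can compute a list of at most $m\lceil(2/\gamma)\log(2K/\beta)\rceil$ distributions in time*
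$$\bigl(W/(\alpha\beta\gamma)\bigr)^{O(1)}K^{O(\log m)}.$$
*With probability at least $1-\beta$, every $p_h$ with $\gamma_h\ge\gamma$ is within $\ell_1$ distance $\alpha$ of the list.*

The proof approximates the joint law of $m$ words and reads off predictive distributions. That law has $W^m$ entries, but it lies in a space of dimension at most $K$. We track this space while doubling the number of words, so errors are amplified only $O(\log m)$ times.

### 4.3. Calibration algorithm

Let $R=\lceil2\Delta^{-1}\log G\rceil+1$ and $M=\lceil(2K/\varepsilon)\log(20KR)\rceil$. Every step below uses fresh customers.

**Step 1.** Let $\mathcal L_0$ consist of one constant grid forecaster. Repeat Steps 2–4 for $t=0,\dots,R-1$.

**Step 2.** For each $\rho\in\mathcal L_t$, convert transactions into words. Apply Proposition 3 with $\alpha=\kappa/4$, $\gamma=\varepsilon/K$ and $\beta=1/(20RM)$.

**Step 3.** For each resulting pair $(\rho,\hat p)$, define
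$$\hat A(w)=\operatorname{sign}\bigl(\hat p(w)-\hat p(\tau w)\bigr),\qquad g_j(S)=\mathbb E\,\hat A(j,I_0,\dots,I_d).$$
Alternatives stand for their labels, and the $I_s$ are drawn from $\rho(S)$. Form a *child* of $\rho$ by rounding each number
$$(1-\kappa^2/64)\,\rho_j(S)\bigl(1+\kappa g_j(S)/4\bigr)$$
up to a multiple of $1/G$. Assign any remaining mass to option $0$.

**Step 4.** Let $\mathcal C$ be the set of children. Take $M$ customers, each with $b=\lceil8\Delta^{-2}\log^2G\,\log(4|\mathcal C|)\rceil$ transactions. For each customer, put in $\mathcal L_{t+1}$ a child that maximizes the likelihood of her choices.

**Step 5.** Return $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_R$.

## 5. Conclusion

Short panels make CTC models with many classes learnable under arbitrary offer set distributions and independent record errors. Under the noisy parity assumption, unlinked transactions do not admit a comparable running time. Customer identifiers thus have computational value even for a firm that only wants aggregate forecasts.

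The result has limits. The powers of $1/\varepsilon$ are large, so the algorithm establishes tractability and is not yet a practical replacement for EM. It returns forecasters and does not recover rankings or propensities. Its guarantee concerns the offer set distributions and noise levels that generated the data. Whether the running time can be made polynomial in $n$, $K$ and $1/\varepsilon$ jointly remains open.

## Appendix: Proofs of technical results

### A1. Proof of Proposition 2

Fix the class and an offer set $S$, and omit them from the notation. Each test below may depend on the parameters of the class, but it depends on $S$ only through the labels.

**MNL classes.** Take $A=\operatorname{sign}(v_Jx_J\rho_{I_0}-v_{I_0}x_{I_0}\rho_J)$. Its conditional mean is
$$\tfrac12\sum_{j,i}|P_j\rho_i-P_i\rho_j|\ \ge\ \tfrac12\sum_j|P_j-\rho_j|.$$
Averaging over $S$ gives $\mathbb EA>\varepsilon\ge\kappa$.

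**ICS classes.** Number the alternatives in preference order, best first, and write $\theta_j=\theta_j(x_j)$. Let $s_j=\sum_{k\ge j}P_k$ and $r_j=\sum_{k\ge j}\rho_k$, so that $P_j=\theta_js_j$. Put $\lambda=\varepsilon/8$ and
$$u_j=\frac{\theta_j}{\theta_j+\rho_j},\qquad e_j=1-u_j-u_jr_j=\frac{\rho_j-\theta_jr_j}{\theta_j+\rho_j},$$
$$Q=\sum_j\rho_je_j^2,\qquad V=\{j:1-u_j<\lambda\}.$$

We first bound the total variation distance. Generate both distributions by scanning the alternatives in order with common uniform variables. The first scan stops at $j$ with probability $\theta_j$, and the second with probability $\rho_j/r_j$.

If the scans first disagree at some $j\in V$, one of their outcomes lies in $V$. The probability that they first disagree at a given $j\notin V$ is at most
$$r_j|\theta_j-\rho_j/r_j|=(\theta_j+\rho_j)|e_j|\le\rho_j|e_j|/\lambda .$$
By Cauchy–Schwarz,
$$\operatorname{TV}(P,\rho)\le P(V)+\rho(V)+\sqrt Q/\lambda .$$

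The alternatives with $r_j<3\lambda$ form a final segment, whose $\rho$-mass is less than $3\lambda$. Every other $j\in V$ has $e_j=(1-u_j)(1+r_j)-r_j\le-\lambda$. Hence $\rho(V)\le3\lambda+Q/\lambda^2$. Also, $\sqrt Q/\lambda\le\lambda+Q/(4\lambda^3)$. Together these give
$$\operatorname{TV}(P,\rho)\le P(V)-\rho(V)+\lambda^{-3}Q+7\lambda. \tag{A1}$$

Next we express $Q$ as a difference of means. Define
$$f_0(k,i,i')=\mathbf 1[i\le k]\,u_i\bigl(1-u_i-u_i\mathbf 1[i'\ge i]\bigr)-(1-u_k)\bigl(1-u_k-u_k\mathbf 1[i\ge k]\bigr).$$
Then $|f_0|\le2$. Averaging over independent $i,i'\sim\rho$ gives
$$\bar f_0(k)=\sum_{i\le k}\rho_iu_ie_i-(1-u_k)e_k .$$
Since $\rho_ju_j=\theta_j(1-u_j)$, we obtain
$$\sum_kP_k\bar f_0(k)=\sum_js_je_j\bigl(\rho_ju_j-\theta_j(1-u_j)\bigr)=0,$$
$$\sum_k\rho_k\bar f_0(k)=\sum_j\rho_je_j\bigl(u_jr_j-(1-u_j)\bigr)=-Q .$$

Let $f(k,i,i')=\mathbf 1[k\in V]+\lambda^{-3}f_0(k,i,i')$, so that $|f|\le3\lambda^{-3}$. Then
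$$A=\frac{\lambda^3}{6}\bigl(f(J,I_1,I_2)-f(I_0,I_1,I_2)\bigr)$$
is a test. By (A1), its conditional mean is at least $(\lambda^3/6)(\operatorname{TV}(P,\rho)-7\lambda)$. Averaging over $S$ gives $\mathbb EA\ge\lambda^4/6\ge\kappa$.

**Independent-utility classes.** Write the utility of $j$ as a nonincreasing function of a uniform variable $U_j$, with the $U_j$ independent. Let $R_j(u)$ be the probability that $j$ wins given $U_j=u$. This function is nonincreasing and integrates to $P_j$.

Put $C=36/\varepsilon^2$ and $c_j=\min(1,C\rho_j)$. Let $\tilde P_j$ be the probability that $j$ is the best member of $\{i:U_i\le c_i\}$. Then $\sum_j\tilde P_j\le1$ and $\tilde P_j\ge\int_0^{c_j}R_j$. Let $a_j=\int_0^1R_j\mathbf 1[R_j\ge3/C]$. We claim that
$$\tilde P_j\ge\min(a_j,3\rho_j),\qquad\sum_ja_j\ge1-3/C. \tag{A2}$$

If $c_j=1$ or $R_j(c_j)<3/C$, then $\tilde P_j\ge a_j$. Otherwise $\tilde P_j\ge c_jR_j(c_j)\ge3\rho_j$. For the second claim, let $Y$ be the winning utility together with its tie-breaking index, and let $F$ be the distribution function of $Y$. Then $R_J(U_J)\ge F(Y)$, so $1-\sum_ja_j\le\Pr(F(Y)<3/C)\le3/C$.

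Set $t_j=\tilde P_j/\rho_j$. By (A2) and the inequality $a^2/\rho+2\sqrt{a\rho}\ge3a$,
$$P_jt_j\ge a_j\min(a_j/\rho_j,3)\ge3a_j-2\sqrt{P_j\rho_j}.$$
Consequently,
$$\sum_j(P_j-\rho_j)t_j\ge2-2\sum_j\sqrt{P_j\rho_j}-9/C\ge\operatorname{TV}(P,\rho)^2-\varepsilon^2/4. \tag{A3}$$

It remains to estimate $t_j$ from a word. For $i\ne j$, let $b_{ij}(u)$ be the probability that $U_i\le c_i$ and $i$ beats $j$, given $U_j=u$. Put $b_{jj}=0$. Then $\tilde P_j=\int_0^{c_j}\prod_i(1-b_{ij}(u))\,du$.

Let $w_{ij}=\min(-\log(1-b_{ij}),C)$. We have $w_{ij}\le2Cb_{ij}\le2C^2\rho_i$, and $\exp(-\sum_iw_{ij})$ is within $e^{-C}$ of $\prod_i(1-b_{ij})$. Define
$$f(j,i_1,\dots,i_d)=\frac1{\rho_j}\int_0^{c_j}\exp\Bigl(-\frac1d\sum_{s=1}^d\frac{w_{i_sj}(u)}{\rho_{i_s}}\Bigr)du\ \in[0,C].$$
For independent $i_s\sim\rho$, the average in the exponent has mean $\sum_iw_{ij}(u)$ and standard deviation at most $2C^2/\sqrt d$. Hence
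$$|\mathbb Ef-t_j|\le C\bigl(e^{-C}+2C^2/\sqrt d\bigr)\le3/C=\varepsilon^2/12 .$$

Take $A=\bigl(f(J,I_1,\dots,I_d)-f(I_0,I_1,\dots,I_d)\bigr)/C$. By (A3) and Jensen's inequality, $\mathbb EA\ge\varepsilon^2/(2C)\ge\kappa$. ∎

### A2. Proof of Proposition 3

A *frame* on a finite set $\Omega$ is a vector $u=(u_1,\dots,u_r)$ of real functions such that
$$\|u_a\|_1\le1\ \text{ for all }a,\qquad\|c\|_\infty\le6\|c\cdot u\|_1\ \text{ for all }c\in\mathbb R^r.$$
For a frame, define
$$z=\sum_a|u_a|,\qquad Z=z/\|z\|_1,\qquad\phi=u/z,\qquad H=\mathbb E_Z\,\phi\phi^\top,$$
with $\phi=0$ where $z=0$. The algorithm will know each frame only up to a positive common factor. This suffices, because $Z$, $\phi$ and $H$ do not depend on that factor.

We have $1/6\le\|z\|_1\le r$ and $\|\phi\|_2\le1$. By Cauchy–Schwarz,
$$c^\top Hc\ge\frac{\|c\cdot u\|_1^2}{\|z\|_1^2}\ge\frac{\|c\|_2^2}{36r\|z\|_1^2}\ge\frac{\|c\|_2^2}{36r^3}. \tag{A4}$$
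The linear map
$$Tf=\frac1{\|z\|_1}\,u\cdot H^{-1}\sum_\omega f(\omega)\phi(\omega)$$
fixes the span of $u$. By the middle bound in (A4), $\|Tf\|_1\le B\|f\|_1$ with $B=36r^3$. Writing dist for distance in $\ell_1$, we obtain
$$\|f-Tf\|_1\le(1+B)\operatorname{dist}(f,\operatorname{span}u). \tag{A5}$$

**Lemma A1.** *Let $\mu_1,\dots,\mu_K$ be distributions on $\Omega$. Let $u$ be a frame of size $r$, and put $\delta=\sum_h\gamma_h\operatorname{dist}(\mu_h,\operatorname{span}u)$. Suppose that we can evaluate $\phi$, sample $Z$, and sample $\sum_h\gamma_h\mu_h^{\otimes4}$. For $\xi,\beta'\in(0,1)$, using $(2r/(\xi\beta'))^{O(1)}$ such calls and operations, we can find with probability $1-\beta'$ a frame $u'$ on $\Omega^2$, of size at most $K$, such that*
$$\sum_h\gamma_h\operatorname{dist}(\mu_h^{\otimes2},\operatorname{span}u')\le(1+B)^2\delta+36r^2\sqrt{2\xi}.$$
*Its members are linear combinations of the $u_a\otimes u_{a'}$. Its distribution $Z'$ can be sampled using $(2r)^{O(1)}$ samples of $Z$ in expectation.*

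*Proof.* Write $v=u\otimes u$ and $\psi=\phi\otimes\phi$.

*Choosing the subspace.* Put $y_h=H^{-1}\mathbb E_{\mu_h}\phi$ and $Y_h=y_h\otimes y_h$. Then $(T\mu_h)^{\otimes2}=Y_h\cdot v/\|z\|_1^2$. By (A5) and $\|T\mu_h\|_1\le B$,
$$\sum_h\gamma_h\|\mu_h^{\otimes2}-(T\mu_h)^{\otimes2}\|_1\le(1+B)^2\delta. \tag{A6}$$

The matrix $X=\sum_h\gamma_hY_hY_h^\top$ has rank at most $K$. It equals
$$(H^{-1})^{\otimes2}\;\mathbb E\bigl[\psi(\omega_1,\omega_2)\psi(\omega_3,\omega_4)^\top\bigr]\;(H^{-1})^{\otimes2},$$
where the expectation is under $\sum_h\gamma_h\mu_h^{\otimes4}$. Both this expectation and $H$ are means of bounded matrices, and $\|H^{-1}\|\le36r^3$. Sample averages therefore give a symmetric $\hat X$ with $\|\hat X-X\|\le\xi$ in operator norm, with probability $1-\beta'/2$ and at the stated cost.

Let $\Pi$ be the orthogonal projection onto the span $E$ of the top $\min(K,r^2)$ eigenvectors of $\hat X$. By Weyl's inequality, the remaining eigenvalues are at most $\xi$. Hence
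$$\sum_h\gamma_h\|(I-\Pi)Y_h\|_2^2=\operatorname{tr}\bigl((I-\Pi)X(I-\Pi)\bigr)\le2\xi r^2 .$$
For any $c$, we have $\|c\cdot v\|_1/\|z\|_1^2\le36r\|c\|_2$. Together with (A6), this gives the claimed error bound for the space $\{c\cdot v:c\in E\}$.

*Restoring the frame property.* Define
$$\|c\|_*=\mathbb E_{Z\otimes Z}|c\cdot\psi|=\|c\cdot v\|_1/\|z\|_1^2 .$$
Since $|c\cdot\psi|\le\|c\|_2$, inequality (A4) gives, for $c\neq0$,
$$\|c\|_*\ge c^\top(H\otimes H)c/\|c\|_2\ge\|c\|_2/B^2. \tag{A7}$$

Let $\hat n(c)$ be the average of $|c\cdot\psi|$ over $t$ samples of $Z\otimes Z$. By symmetrization and contraction, the expected supremum of $|\hat n(c)-\|c\|_*|$ over the Euclidean unit ball is at most $4/\sqrt t$. With $t=O(B^4/\beta'^2)$, we thus have, with probability $1-\beta'/2$,
$$\tfrac12\|c\|_*\le\hat n(c)\le\tfrac32\|c\|_*\quad\text{for all }c.$$

We use the following result of Awerbuch and Kleinberg (2008). Given a compact set spanning a space of dimension $k$, polynomially many linear optimizations over the set produce $k$ of its points such that every point of the set is a combination of them with coefficients in $[-2,2]$.

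Apply this result to $\{c\in E:\hat n(c)\le1\}$, over which linear optimization is a linear program. Call the resulting points $b_a$, and set
$$u'_a=\frac{b_a\cdot v}{2\|z\|_1^2}.$$
Then $\|u'_a\|_1=\|b_a\|_*/2\le1$. For $c=\sum_a\lambda_ab_a$,
$$\|\lambda\|_\infty\le2\hat n(c)\le3\|c\|_*=6\|\lambda\cdot u'\|_1.$$
Thus $u'$ is a frame, with the same constants as $u$.

*Sampling.* Draw a point from $Z\otimes Z$ and accept it with probability $\sum_a|b_a\cdot\psi|/\sum_a\|b_a\|_2$. An accepted point has law $Z'$. By (A7), the acceptance probability is at least $B^{-2}$. ∎

**Approximating the joint law.** Write $m=2^L$ and $\bar P=\sum_h\gamma_hp_h^{\otimes m}$. The $W$ indicator functions of the letters form a frame whose span contains every $p_h$. Starting from it, apply Lemma A1 $L$ times, with $\mu_h=p_h^{\otimes2^\ell}$ at level $\ell=0,\dots,L-1$. Each application needs at most $2m$ letters per sample.

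The first application has $r=W$ and $\delta=0$. All later frames have size at most $K$. The final error is therefore at most $W^2K^{O(L)}\sqrt\xi$.

For the final frame, estimate $H^{-1}\mathbb E_{\bar P}\phi$ by a vector $\hat y$ with Euclidean error at most $\xi$. Put $\hat P=\hat y\cdot u/\|z\|_1$. By (A5),
$$\|\hat P-\bar P\|_1\le W^2K^{O(L)}\sqrt\xi\le\alpha\gamma/8 \tag{A8}$$
for a choice of $\xi$ with $1/\xi=(W/(\alpha\gamma))^{O(1)}K^{O(L)}$.

Each frame is a bilinear function of the preceding one. So $\hat P$ can be evaluated, up to its positive factor, along a binary tree with $m$ leaves. Summing the vectors at some of the leaves evaluates any marginal of $\hat P$ at the same cost.

The rejection samplers multiply the expected sampling cost by $W^{O(1)}$ at the first level and by $K^{O(1)}$ at each later level. We stop the computation if it exceeds $4/\beta$ times the resulting bound on expected time. With $\beta'=\beta/(4(L+1))$, (A8) then holds with probability at least $1-\beta/2$, within the stated time.

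**Producing the list.** Draw $\lceil(2/\gamma)\log(2K/\beta)\rceil$ fresh sequences. For each sequence and each $s\in\{0,\dots,m-1\}$, consider the marginal $w\mapsto\hat P(w_1,\dots,w_s,w)$. Normalize its positive part to obtain a distribution $\hat p_s$, or use the uniform distribution if the positive part is zero. Add $\hat p_s$ to the list.

Let $\pi_s$ be the true law of the next letter under $\bar P$, given $w_1,\dots,w_s$. Fix $h$ with $\gamma_h\ge\gamma$, and let $\mathbb E_h$ denote expectation over a sequence from class $h$. The chain rule and $\bar P\ge\gamma p_h^{\otimes m}$ give
$$\sum_{s<m}\mathbb E_h\operatorname{KL}(p_h\|\pi_s)=\operatorname{KL}(p_h^{\otimes m}\|\bar P)\le\log(1/\gamma).$$
By Pinsker's inequality, some $s$ satisfies $\mathbb E_h\|p_h-\pi_s\|_1\le\sqrt{2\log(1/\gamma)/m}\le\alpha/4$.

For nonnegative vectors $f$ and $f'\ne0$, the normalized versions differ in $\ell_1$ by at most $2\|f-f'\|_1/\|f'\|_1$. Summing over prefixes gives $\mathbb E_{\bar P}\|\hat p_s-\pi_s\|_1\le2\|\hat P-\bar P\|_1$. By (A8), $\mathbb E_h\|\hat p_s-\pi_s\|_1\le\alpha/4$.

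By Markov's inequality, each fresh sequence therefore yields a distribution within $\alpha$ of $p_h$ with probability at least $\gamma/2$. All of the sequences fail with probability at most $\beta/(2K)$. A union bound over the classes completes the proof. ∎

### A3. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Antisymmetry of $\hat A$ gives $\sum_j\rho_jg_j=0$. The numbers in Step 3 are thus positive and sum to $1-\kappa^2/64$. Rounding adds at most $(n+1)/G\le\kappa^2/64$, so every child is a grid forecaster.

For a grid forecaster, define the loss
$$\ell_h(\rho)=\mathbb E_h[-\log\rho_J(S)]\in[0,\log G].$$
Fix a class with $\gamma_h\ge\varepsilon/K$. Let $\rho$ minimize $\ell_h$ over $\mathcal L_t$, and suppose that $\operatorname{err}_h(\rho)>\varepsilon$.

Proposition 2 gives a test $A$ with $\mathbb E_{p_h}A\ge\kappa$. If Step 2 succeeds, it returns some $\hat p$ within $\kappa/4$ of $p_h$. The test $\hat A$ maximizes the mean under $\hat p$, so
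$$\mathbb E_hg_J(S)=\mathbb E_{p_h}\hat A\ge\mathbb E_{\hat p}A-\kappa/4\ge\kappa/2 .$$
We use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The corresponding child lowers the loss by at least
$$\frac{\kappa^2}8-\frac{\kappa^2}{16}+\log\Bigl(1-\frac{\kappa^2}{64}\Bigr)\ge\Delta .$$

Now consider a customer of class $h$ in Step 4. By Hoeffding's inequality and the choice of $b$, with probability at least $1/2$ the empirical losses of all children are within $\Delta/4$ of their means. Her selected child is then within $\Delta/2$ of the best one. Step 4 includes such a customer except with probability $(1-\varepsilon/(2K))^M\le1/(20KR)$. When it does,
$$\min_{\mathcal L_{t+1}}\ell_h\le\min_{\mathcal L_t}\ell_h-\Delta/2 .$$

There are at most $RM$ calls to Proposition 3 and at most $KR$ pairs of a class and a round. With probability at least $0.9$, none of them fails. Since $R\Delta/2>\log G$, the decrease cannot occur in every round. Hence some list contains a forecaster with error at most $\varepsilon$ on class $h$.

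It remains to count resources. We have $m=O(\varepsilon^{-8}\log(K/\varepsilon))$, so $\log m=O(\log\log K+\log(1/\varepsilon))$. The quantities $R$, $M$, $|\mathcal C|$ and $|\mathcal L|$ are all $(K\varepsilon^{-1}\log n)^{O(1)}$. The panel length is $\max(2m,b)=O(\varepsilon^{-16}\log^3(nK/\varepsilon))$.

The alphabet has size $(n/\varepsilon)^{O(d)}$. Each forecaster is a chain of at most $R$ updates, each computable at a given $S$ in time $(n/\varepsilon)^{O(d)}$. Proposition 3 now gives the stated running time, with $d=2$ in case (a) and $d=O(\varepsilon^{-16})$ in case (b). ∎

**Proof of Corollary 1.** We use the minimum distance rule of Yatracos (1985). Each pair $\rho',\rho''\in\mathcal L$ defines the sets $B(S)=\{j:\rho'_j(S)>\rho''_j(S)\}$. The score of $\rho$ is the maximum, over pairs, of the absolute sample mean of
$$\mathbf 1[J\in B(S)]-\sum_{j\in B(S)}\rho_j(S).$$
Select a forecaster $\rho$ of minimum score.

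With $O(\varepsilon^{-2}\log(|\mathcal L|/\varepsilon))$ transactions, all these sample means are within $\varepsilon/2$ of their expectations, except with probability $\varepsilon$. Suppose that this holds and that $\operatorname{err}_h(\rho^*)\le\varepsilon$ for some $\rho^*\in\mathcal L$. Then $\rho^*$, and hence $\rho$, has score at most $3\varepsilon/2$. The sets defined by the pair $(\rho,\rho^*)$ give $\mathbb E_h\operatorname{TV}(\rho,\rho^*)\le2\varepsilon+\varepsilon$, so $\operatorname{err}_h(\rho)\le4\varepsilon$. Classes of weight below $\varepsilon/K$ have total weight at most $\varepsilon$. This proves (a).

For (b), the class frequencies among the new customers differ from $(\gamma_h)$ by at most $\varepsilon$ in expected $\ell_1$ distance. The claim follows from (a) and the triangle inequality. ∎

### A4. Proof of Proposition 1

(a) The products are the pairs $(r,i)$, ranked lexicographically above option $0$. An offer set is $\{(r,i_r):r\le k\}$ for a uniform tuple. Class $b\in\{\pm1\}^k$ considers exactly the products with $\sigma_{r,i}=b_r$. Its weight is
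$$\gamma_b=2^{-k}\Bigl(1+\tfrac12\prod_r(-b_r)\Bigr).$$

Let $\chi=\prod_r\sigma_{r,i_r}$. Any $k-1$ coordinates of $b$ are uniform, so the $r$th offered product is bought with probability $2^{-r}$ for $r<k$. The last product is bought with probability $2^{-k}(1-\chi/2)$, and option $0$ is chosen with probability $2^{-k}(1+\chi/2)$.

One parity example therefore simulates one customer. Choose position $r<k$ with probability $2^{-r}$. With the remaining probability, choose option $0$ if the example's sign is $+1$, and position $k$ otherwise.

Take $K=2^k$ and $\varepsilon=2^{-k}/100$. If $\rho$ has average error at most $\varepsilon$, Markov's inequality shows that $\operatorname{sign}(\rho_0(S)-2^{-k})=\chi$ with probability at least $0.98$. The supposed algorithm would thus predict $\chi$ with probability above $0.6$. It would do so for every $k$, in time $O(\nu^c)$ with $c$ independent of $k$. This contradicts the assumption.

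(b) Split the products into $k$ pairs, and offer a uniformly random pair. Each of $2^k$ equally likely classes considers exactly one product from each pair. After $t$ transactions, a fresh pair has not been seen with probability at least $1-t/k$. The customer's choice from such a pair is conditionally uniform on its two products, so any forecast has expected error at least $1/2$ there. ∎
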